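\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,tikz}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\def\cM{{\cal M}}
\def\eps{\epsilon}
\def\Z{\mathbb{Z}}

\title{The Metropolis Chain for Strongly Rayleigh Distributions\\ Can Need $\exp(n^{\Omega(1)})$ Steps from a Cold Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Oveis Gharan and Rezaei proved that the Metropolis exchange chain of a homogeneous strongly Rayleigh distribution $\mu$ mixes rapidly from any state $S$ whose probability is not too small. Hermon and Salez reduced the dependence on $S$ to $\log\log(1/\mu(S))$, and for the related down-up walk it has been removed entirely. We show that for the Metropolis chain it cannot be removed. There are strongly Rayleigh distributions on $n$ elements for which the chain needs $\exp(n^{\Omega(1)})$ steps, and the $\log\log$ bound is tight up to a factor $O(kn)$ throughout this range. It follows that local search by random improving exchanges can take $\exp(n^{\Omega(1)})$ steps on a valuated matroid.
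\end{abstract}

\section{Introduction}
A probability distribution $\mu$ on the subsets of $[n]$ is \emph{$k$-homogeneous} if all sets in its support have size $k$. It is \emph{strongly Rayleigh} if the polynomial $\sum_S\mu(S)\prod_{i\in S}z_i$ does not vanish when every $z_i$ has positive imaginary part \cite{BBL09}.

The Metropolis chain $\cM_\mu$ picks $i\in S$ and $j\notin S$ uniformly, and moves from $S$ to $S-i+j$ with probability $\frac12\min\{1,\mu(S-i+j)/\mu(S)\}$. Let $P_\mu$ be its kernel, and let $\tau_S(\delta)$ be the least $t$ with $\|P^t_\mu(S,\cdot)-\mu\|_{\rm TV}\le\delta$. For $k$-homogeneous strongly Rayleigh $\mu$, Anari, Oveis Gharan and Rezaei \cite{AOR16} proved
\[\tau_S(\delta)\le 2kn\log\frac1{\delta\,\mu(S)}.\]
Hermon and Salez \cite[Cor 1]{HS19}, working in continuous time, improved the bound to
\begin{equation}\label{eq:HS}
2kn\Big(\log\log\frac1{\mu(S)}+\log\frac2{\delta^2}\Big).
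\end{equation}

The \emph{down-up walk} drops a random element and then adds one with probability proportional to $\mu$. Its analysis went through the same two stages \cite{ALOV19,CGM19} and then through a third: it mixes in $O(k\log(k/\delta))$ steps from every state \cite{ALOVV21}. A down-up step evaluates $\mu$ about $n$ times. One might therefore expect $\cM_\mu$ to mix in $O(nk\log k)$ steps from every state, or at least in polynomially many. Our main theorem shows that it does not.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following holds for all large $n$ and all integers $1\le T\le\exp(n^c)$. There are a homogeneous strongly Rayleigh distribution $\mu$ on the subsets of $[n]$ and a set $S$ in its support such that
\[\|P_\mu^t(S,\cdot)-\mu\|_{\rm TV}\ge0.9\quad\text{for all }t\le T,\qquad\text{and}\qquad\log\log\frac1{\mu(S)}\le C(T+n).\]
\end{theorem}

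The proof counts accepted moves, so it also gives $\Omega(T)$ in continuous time. For $T\ge n$ the mixing time is $\Omega(\log\log(1/\mu(S)))$. In particular, the term $\log\log(1/\mu(S))$ in \eqref{eq:HS} cannot be replaced by a smaller power of itself, even at the price of an arbitrary polynomial in $n$. We know of no earlier superpolynomial lower bound for $\cM_\mu$ on a strongly Rayleigh distribution.

\begin{corollary}
The supremum of $\tau_S(1/4)$ over all homogeneous strongly Rayleigh distributions on $[n]$ and all starting states is $\exp(n^{\Theta(1)})$.
\end{corollary}
\begin{proof}
Only the upper bound remains. By \cite[Lem 23]{ALOVV21}, for $S,S'$ in the support and $i\in S\setminus S'$ there is $j\in S'\setminus S$ with
\begin{equation}\label{eq:exchange}
\mu(S)\mu(S')\le2^{O(k)}\mu(S-i+j)\,\mu(S'+i-j).
\end{equation}
If $S'$ is a mode, this gives $\mu(S-i+j)\ge2^{-O(k)}\mu(S)$. Hence $P_\mu^k(S,S')\ge(2^{O(k)}n)^{-k}$ for every $S$, and Doeblin's bound applies.
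\end{proof}

Our constant $c$ is very small, and we make no claim about the subclass of $k$-determinantal point processes. The theorem says that a good starting state, such as the greedy one used in \cite{AOR16}, is necessary for $\cM_\mu$ in general, although the down-up walk does not need one.

\subsection{Valuated Matroids and Random Local Search}
A \emph{valuated matroid} \cite{DW92} is a function $\omega:\binom{[n]}k\to\mathbb R\cup\{-\infty\}$ with the following property: for all $S,S'$ and $i\in S\setminus S'$ there is $j\in S'\setminus S$ with $\omega(S)+\omega(S')\le\omega(S-i+j)+\omega(S'+i-j)$. Such a function is maximized by the greedy algorithm, and all its local maxima are global. The zero temperature limit of our construction gives the following, which we prove in Section~\ref{sec:reduction}.

\begin{corollary}\label{cor:val}
There are valuated matroids on $n$ elements, and starting bases, for which local search by uniformly random improving exchanges makes $\exp(n^{\Omega(1)})$ exchanges with probability $1-o(1)$.
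\end{corollary}

This rule is the analogue of the \textsc{Random-Edge} pivot rule. Bounds of the same form are known for \textsc{Random-Edge} on abstract cubes \cite{MS06,HZ16} and on linear programs \cite{FHZ11}. A valuated matroid is much more constrained: every element outside a unique optimum can be replaced by an element of that optimum in one improving step.

\subsection{Proof Overview}
We take $\mu(S)\approx\eps^{\varphi(S)}$ with $\eps$ tiny, so the chain only accepts exchanges that lower the cost $\varphi$. The exchange property causes two difficulties. First, the expected gap to the optimum falls geometrically, so a long run must pass through exponentially many scales of cost. Second, whatever part of $S$ records the current scale is constantly being erased by moves towards the optimum.

For the first difficulty we use a construction of Amini and Br\"and\'en \cite{AB18}, devised to produce non-representable hyperbolic matroids. It gives stable polynomials with exponentially many freely adjustable coefficients. From it we build \emph{registers}, which set the cost of an edge according to a stored codeword.

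For the second we build a counter that repairs itself. A pulse of flow travels around a ring of cells. In each cell, part of the pulse is doubled to make up for losses, and part pushes a small sample of the codeword into a slow amplifier. The amplifier writes a fresh copy into a cell far ahead, and used cells decay. After each revolution the codeword advances and the costs drop to a new scale. We set the relative speeds of these events through the number of copies of each element.

Simulating a counter with a randomized rule is the strategy of \cite{FHZ11}, and restoring a redundant signal goes back to von Neumann \cite{vN56}. The work here is to do both within a stable polynomial.

\section{Background}
\subsection{Stable Polynomials}
A real Laurent polynomial is \emph{stable} if it is nonzero whenever all variables lie in the open upper half-plane. We write $e_m$ for the elementary symmetric polynomials.

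\begin{fact}[see \cite{BBL09} and {\cite[Lem 2.4, Lem 2.5, Thm 4.2]{AB18}}]\label{fact:stable}
Stability is preserved by products and by inverting all variables at once. For polynomials it is also preserved by differentiation, unless the result is zero, and by \emph{polarization}. The latter replaces each power $z^m$ of a variable of degree at most $N$ by $e_m(z_1,\dots,z_N)/\binom Nm$. A nonzero homogeneous polynomial $F$ with nonnegative coefficients is stable if $t\mapsto F(x+t\mathbf 1)$ is real rooted for every real $x$.
\end{fact}

\subsection{Convex Cost Flows}
\begin{fact}[see {\cite[Ch 9, 14]{AMO93}}]\label{fact:flow}
Consider integer flows with given supplies, capacities and convex arc costs. A flow is the unique optimum if every change by one unit along a simple residual cycle increases its cost. If the supplies change by one unit at two nodes and stay feasible, a new optimum is obtained from the old one by sending one unit along a simple residual path.
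\end{fact}

\subsection{Tail Bounds}
We use three standard estimates for jump processes. The first is a union bound, and the others follow from Poisson tail bounds after a time change.
\begin{fact}\label{fact:tail}
If each move is bad with conditional probability at most $p$, then at least $r$ of the first $m$ moves are bad with probability at most $(mp)^r$. A process of rate at least $\rho$ makes $m$ jumps by time $2m/\rho$, except with probability $e^{-\Omega(m)}$. A counting process stays within $m^{3/5}$ of its integrated rate until the latter reaches $m$, except with probability $e^{-\Omega(m^{1/5})}$.
\end{fact}

\section{The Construction}
Fix a large integer $r$ and $1\le T\le2^r$. Let $K=2^J$ be the least power of two with $K\ge64r$, and put
\[\Delta=2r^5,\quad\theta=r^{13},\quad w=r^{40},\quad W=8rw,\quad h=\tfrac12(Kw+\Delta)\ge4W,\quad\ell=W^3,\]
\[M=W^{c_0},\qquad D=M^{50},\qquad N=M^{100},\qquad R=M^{300}.\]
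Here $c_0$ is a large absolute constant, fixed in Section~\ref{sec:induction}.

Let $p_1,\dots,p_r$ be the first $r$ odd primes. A \emph{position} is a pair $(i,y)$ with $y\in\Z/p_i$. There are $L\le r^3$ positions. The \emph{shift} maps $(i,y)$ to $(i,y+1)$. For $0\le t\le2^r$, the \emph{codeword} $Z_t$ is $\{(i,t\bmod p_i):i\le r\}$. Since $3^{r-1}>2^r$, two codewords share at most $r-2$ positions.

\subsection{The Graph}
\paragraph{Stations.} For $j\in\Z/R$, station $j$ has vertices $g_j,a_j,u_{j,1},u_{j,2},u_{j,3}$ and edges $e_{j,0}=g_ja_j$ and $e_{j,i}=a_ju_{j,i}$. Two \emph{links}, $u_{j,2}g_{j+1}$ and $u_{j,3}g_{j+1}$, form the \emph{cut} between stations $j$ and $j+1$.

\begin{center}
\begin{tikzpicture}[scale=1.1]
\node (g) at (0,0) {$g_j$}; \node (a) at (2,0) {$a_j$};
\node (u1) at (2,1.3) {$u_{j,1}$}; \node (u2) at (4,.7) {$u_{j,2}$};
\node (u3) at (4,-.7) {$u_{j,3}$}; \node (n) at (6,0) {$g_{j+1}$};
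\draw (g)--node[below]{\small$e_{j,0}$}(a) (a)--node[left]{\small$e_{j,1}$}(u1)
(a)--node[above]{\small$e_{j,2}$}(u2) (a)--node[below]{\small$e_{j,3}$}(u3);
\draw[dashed] (u2)--node[above]{\small link}(n) (u3)--node[below]{\small link}(n);
\end{tikzpicture}
\end{center}

The station also has four \emph{registers}. Register $(j,0)$ has \emph{center} $g_j$, and it \emph{controls} $e_{j,0}$ and the two links at $g_j$. For $i=1,2,3$, register $(j,i)$ has center $a_j$ and controls $e_{j,i}$. Each register has one new vertex for each position, called a \emph{port}, joined to the center by an \emph{address edge}.

\paragraph{Lines.} Each port of register $(j-D,0)$ is joined by four \emph{lines} to the ports with the same position in the four registers of station $j$. If $j\bmod R<D$, the lines go to the shifted position instead.

A line starts with a path of length $\ell$ or $\ell+1$, chosen to make the whole graph bipartite (note that $R$ is even). It continues with $J$ blocks. A block consists of two parallel paths of length $\ell$ from a \emph{fork} to a \emph{join}, followed by one path of length $\ell$. One of the two edges leaving each fork is its \emph{doubling edge}. The far end of a doubling edge and the successor of a join are \emph{special} vertices. The second vertex of a line is its \emph{tap}, and the second to last is its \emph{dock}.

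\paragraph{Waste.} Every vertex $v$ defined so far gets a pendant neighbor $v^\circ$, attached by a \emph{waste edge}. This completes the bipartite graph, with sides $V^+,V^-$ and edge set $E$. \emph{Cell} $j$ consists of station $j$, the lines entering it, and their waste edges.

We give $v$ the size $N_v=NM^{b(v)}$ and $v^\circ$ the size $N_{v^\circ}=NM^{d(v)}$. Some vertices also have a budget.
\begin{center}
\begin{tabular}{l|cccccccccc}
 & ordinary line & special & port & tap & dock & $g_j$ & $a_j$ & $u_{j,1}$ & $u_{j,2}$ & $u_{j,3}$\\\hline
$b$ & 32&33&32&54&57&56&51&55&53&52\\
$d$ & 30&30&35&30&0&40&50&50&50&50\\
budget & &&&$w$&$2h$&&&&$W$&$2W$
\end{tabular}
\end{center}

\subsection{The Cost}
A \emph{flow} is a vector $f\in\Z_{\ge0}^E$. Its \emph{load} at $v$ is $x_v=\sum_{e\ni v}f_e$. Units on address edges are called \emph{tokens}. In a given register, let $f_*$ be the total flow on the controlled edges, and $f_y$ the number of tokens at position $y$. A flow is \emph{feasible} if no load exceeds its budget, $f_e\le W^{10}$ on line and waste edges, and every register satisfies
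\begin{equation}\label{eq:feasible}
f_y\le2h,\qquad f_*\le h+\theta,\qquad f_*+\textstyle\sum_yf_y\le(2r+1)h+\theta.
\end{equation}

From now on $j$ is an integer, so cells $j$ and $j+R$ are successive uses of the same part of the graph. For $0\le j\le T+R$, a port of cell $j$, its address edge and the line entering it are \emph{correct} if the position lies in $Z_{\lfloor j/R\rfloor}$, and \emph{wrong} otherwise. The correct lines of cell $j+D$ are those that start at correct ports of cell $j$. The \emph{level} of register $(j,i)$ is
\[\lambda_{j,i}=f_*+\sum_{y\text{ correct}}f_y-2rh-\theta.\]
By \eqref{eq:feasible} and the distance between codewords, two levels of the same physical register sum to at most $-2h$.

For a line edge $e$, let ${\rm dist}(e)$ be the number of edges after it on the way to the final port. Its \emph{height} is $2\,{\rm dist}(e)+2$, plus one if $e$ is a doubling edge. As an exception, the first edges of all lines have a common height $H$, one more than any other height. Links have height $H+1$. The \emph{surcharge} $\kappa_e$ is $10^{\rm height}$ on line edges and links, and $0$ elsewhere. Number the edges by $\iota:E\to\{0,\dots,|E|-1\}$, and define
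\[c_e=10^{|E|+1}(1+\kappa_e)+10^{\iota(e)},\qquad C_{j,i}=10^{4(T+R-j)-i+5|E|},\]
\[\Phi(f)=\sum_{j,i}C_{j,i}(\lambda_{j,i})_++\sum_ec_ef_e.\]
Let $\varphi(x)$ be the least cost of a feasible flow with loads $x$, or $\infty$ if there is none. Its unique minimizer is $x=0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:reduction}
The ground set has a class of $N_v$ elements for each vertex $v$. For a set $S$, let $x_v(S)$ be the number of elements of this class that lie in $S$ if $v\in V^+$, and the number that do not if $v\in V^-$. Put $n_0=\sum_vN_v=r^{O(1)}$.

\begin{theorem}\label{thm:stable}
For each $0<\eps\le1$ there is a homogeneous strongly Rayleigh distribution with $\mu(S)\propto\gamma(x(S))\,\eps^{\varphi(x(S))}$, where $|\log\gamma|\le n_0^{O(1)}$ uniformly in $\eps$ and $T$.
\end{theorem}

An exchange between two classes changes two loads by $\pm1$. The load at $v$ can be raised in $N_v-x_v$ ways and lowered in $x_v$ ways. The \emph{descent process} is the continuous time chain on load vectors in which every exchange that lowers $\varphi$ has rate $1$.

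We start it from the following flow $f^0$. In each cell $0\le j<D$, put $Kw$ units on every correct address edge and on the waste edge of every correct dock. Also put $3W$ units on $e_{0,0}$. No other flow has the same loads, because the loaded vertices induce a forest.

\begin{theorem}\label{thm:slow}
With probability $1-o(1)$ as $r\to\infty$, the descent process makes more than $T$ moves.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:val}]
Choose $r=n^{\Omega(1)}$ with $n_0\le n$, and add $n-n_0$ elements that are never used. Take $\eps=2^{-n^{C'}}$ for a large constant $C'$. Then $\varphi(x(S'))>\varphi(x(S))$ implies $\mu(S')\le4^{-n}\mu(S)$. So the unique set with $x=0$ has probability $1-o(1)$, and with probability $1-o(1)$ the chain $\cM_\mu$ accepts no exchange that raises $\varphi$ in its first $T$ steps. Apart from such exchanges, its load vector follows the jump chain of the descent process, with at most one jump per step.

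Let $S$ have the loads of $f^0$. By Theorem~\ref{thm:slow}, the chain started at $S$ reaches $x=0$ within $T$ steps with probability $o(1)$. Moreover $\log(1/\mu(S))\le n^{O(1)}\Phi(f^0)\le\exp(O(T+n))$.

Letting $\eps\to0$ in \eqref{eq:exchange} shows that $\omega(S)=-\varphi(x(S))$ is a valuated matroid. Its random improving exchanges form the jump chain of the descent process.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
The next lemma is a weighted form of the construction behind \cite[Thm 6.4]{AB18}, and the idea of its proof is also due to Amini and Br\"and\'en. We write $z^Z=\prod_{i\in Z}z_i$.

\begin{lemma}\label{lem:AB}
In at least $q+1$ variables, and for any $\beta_Z\in(0,1]$, the following polynomial is stable:
\[F=e_{q-1}e_{q+1}+\frac1{2(q+1)}\sum_{|Z|=q}\beta_Z(z^Z)^2.\]
\end{lemma}
\begin{proof}
We have the identity
\[e_q^2-e_{q-1}e_{q+1}=\sum_{j=0}^q\Big(\int_0^1t^j(1-t)^{q-j}dt\Big)\sum_{|Z|=q-j}(z^Z)^2\,e_j(z_i:i\notin Z)^2.\]
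Indeed, for disjoint $A,B$ with $|A|=q-m$ and $|B|=2m$, the coefficient of $(z^A)^2z^B$ on both sides is $\binom{2m}m\int_0^1t^mdt$. The term $j=0$ is $\frac1{q+1}\sum_Z(z^Z)^2$. Hence $e_{q-1}e_{q+1}<F<e_q^2$ at every real point with at most one zero coordinate.

Let $x$ have distinct real coordinates. Along $x+t\mathbf1$, the polynomial $e_{q+1}$ is a multiple of a derivative of $\prod(x_i+t)$, so it has $q+1$ simple real roots. Between consecutive ones lies a root of $e_q$. Now $F$ is positive at the former roots and negative at the latter, so it has $2q$ real roots. By continuity this holds for all $x$, and Fact~\ref{fact:stable} applies.
\end{proof}

Fix a physical register. Apply the lemma with $q=r+1$, using one variable per position, one control variable $*$, and $q$ dummy variables. For each level $\lambda_{j,i}$ of the register, put $\beta_Z=\eps^{C_{j,i}}$ for $Z=Z_{\lfloor j/R\rfloor}\cup\{*\}$. Put $\beta_Z=1$ otherwise.

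The exponent vectors of $F$ are all vectors with entries in $\{0,1,2\}$ and sum $2q$. Those of $F^h$ are all vectors $m$ with entries in $\{0,\dots,2h\}$ and sum $2qh$. The product $e_{q-1}e_{q+1}$ has no term $(z^Z)^2$. So the order in $\eps$ of the coefficient of $z^m$ in $F^h$ depends on how often the vectors $2\cdot\mathbf1_Z$ must occur when $m$ is split into $h$ summands.

Each $2\cdot\mathbf1_Z$ must occur at least $(m(Z)-(2q-1)h)_+$ times. We claim that a splitting with the fewest summands of this form attains all these bounds. Suppose it contains $2\cdot\mathbf1_Z$ and a summand $y$ with $y(Z)\le2q-2$. Move a unit from the former to $y$, at a coordinate of $Z$ where $y$ is smallest, and move a unit outside $Z$ the other way. Both summands now have an odd entry, a contradiction. So if $2\cdot\mathbf1_Z$ occurs at all, every summand has weight at least $2q-1$ on $Z$. This proves the claim.

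For an edge $e=vv'$ with $v\in V^+$, let $\zeta_e=\eps^{c_e}z_v/z_{v'}$. Differentiate $F^h$ exactly $h-\theta$ times in the control variable. Then substitute $\zeta_e$ for the variable of each address edge $e$, the sum of $\zeta_e$ over the controlled edges for the control variable, and $1$ for the dummies. The result is stable in $z$: multiplying or dividing all arguments by the center's variable puts them all in the upper, or all in the lower, half-plane. Its terms correspond to the flows satisfying \eqref{eq:feasible}. By the claim, their orders in $\eps$ are the register's share of $\Phi$.

Multiply these polynomials over all registers, and by $(1+\zeta_e)^{W^{10}}$ for each line or waste edge. To impose a budget $B$ at $v\in V^-$, multiply by $z_v^N$, differentiate $N-B$ times in $z_v$, and divide by $z_v^B$. For $v\in V^+$ do the same with all variables inverted. Finally multiply by $\prod_{v\in V^-}z_v^{N_v}$ and polarize each $z_v$ into $N_v$ variables.

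We obtain a homogeneous, multi-affine, stable polynomial. The coefficient of a set $S$ is a polynomial in $\eps$ with nonnegative coefficients and order $\varphi(x(S))$. All degrees and the number of operations are $n_0^{O(1)}$. So every nonzero numerical coefficient is at least $\exp(-n_0^{O(1)})$, and their sum is at most $\exp(n_0^{O(1)})$. \qed

\section{Inductive Argument}\label{sec:induction}
It remains to prove Theorem~\ref{thm:slow}. Implicit constants in this section do not depend on $c_0$. We first describe the moves of the descent process. A \emph{trail} is a walk without repeated edges whose edges are alternately signed $+$ and $-$. We view it as a change of the flow.

\begin{lemma}\label{lem:trail}
Every feasible load vector has a unique cheapest flow. An exchange between classes changes this flow by a trail joining the two affected vertices. The trail visits each vertex $O(1)$ times and changes each level by at most $1$.
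\end{lemma}
\begin{proof}
Let $f$ be a cheapest flow. Define $\Phi_0\le\Phi$ by keeping, in each physical register, only the level that is largest at $f$. The other levels are at most $-h$ at $f$, so $\Phi_0=\Phi$ within $\ell_\infty$-distance $1$ of $f$. In each register, the controlled edges, the edges counted by the kept level, and all edges form three nested sets. Inserting three nodes at the center therefore turns $\Phi_0$ and \eqref{eq:feasible} into a convex cost flow problem. The terms $10^{\iota(e)}$ exclude ties. By Fact~\ref{fact:flow}, $f$ is the unique minimizer of $\Phi_0$, and hence of $\Phi$. After the exchange, a minimizer of $\Phi_0$ differs from $f$ by a simple path. There $\Phi_0=\Phi$, so it also minimizes $\Phi$.
\end{proof}

We identify a state with its cheapest flow. By the choice of costs, such a trail lowers $\Phi$ exactly when it lowers the first quantity that it changes in the list
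\begin{equation}\label{eq:lex}
(\lambda_{0,0})_+,\ (\lambda_{0,1})_+,\ \dots;\quad\text{units on links};\quad\text{surcharge on lines};\quad\text{total units};\quad\textstyle\sum_e10^{\iota(e)}f_e.
\end{equation}
To show that a move is available, it suffices to exhibit one feasible improving trail with the required ends.

A trail that ends with a plus edge has a \emph{birth} of $v$ there if it ends at a non-waste vertex $v$, and a \emph{death} of $v$ if it ends at $v^\circ$. An end with a minus edge is a \emph{decay}. Only decays lower loads, so only decays free up budget. The \emph{exponents} of these three kinds of end are $b(v)$, $d(v)$ and $-99$. An end is \emph{heavy} if its exponent is at least $50$, and \emph{light} if it is at most $35$. The only other end is the death of a $g_j$.

The exponent $m$ of a move is the sum over its two ends. All loads are $W^{O(1)}\le M$. So a move without decay has rate $(1-o(1/W))N^2M^m$, and it adds one unit in total. A move with a decay has rate between $1$ and $N^2M^m$.

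\paragraph{Faults.} We analyze the process region by region. A move of a region is a \emph{fault} if another move of that region with a larger exponent is available. Each region has $W^{O(1)}$ possible moves. Hence, whenever a move without decay is available, the next move of the region is a fault with probability at most $W^{O(1)}/M$. We fix $c_0$ so large that, by Fact~\ref{fact:tail},
\begin{equation}\label{eq:faults}
\text{a run of $W^{O(1)}$ such moves has fewer than $r$ faults, except with probability $8^{-r}$.}
\end{equation}

\paragraph{The schedule.} Time will be divided into \emph{epochs} $0,1,\dots,T$. Cell $j\ge D$ goes through four stages:
\begin{itemize}
\item \emph{seeding}, in the epochs within $r^2$ of $j-D$, before which the cell is empty;
\item \emph{writing}, from then until epoch $j-r^2$ begins;
\item \emph{reading}, in the epochs within $r^2$ of $j$;
\item \emph{erasing}, afterwards.
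\end{itemize}
Cells $0\le j<D$ skip the seeding. Cells $-r^2\le j<0$ start empty, have no levels, and all their ports count as wrong. The \emph{zone} consists of the cells being read or seeded, with their links.

The \emph{yield} of a line edge is $2^m$, where $m$ is the number of forks after it. For a doubling edge it is twice this, and an address edge has yield $1$. The yield of a line is the total yield of the units on it and on the address edge at its end. A cell is \emph{seeded} if
\begin{itemize}
\item its correct lines have yield $Kw+O(r^4)$ and its wrong lines have yield $O(r^4)$;
\item its first edges carry $O(W)$ units, and its station and waste edges carry $O(r^3)$ units in total.
\end{itemize}
It is \emph{written} if
\begin{itemize}
\item its line edges are empty;
\item each correct address edge carries $Kw\pm\Delta/2$ tokens, and each correct dock has load at least $Kw-\Delta/2$;
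\item every other edge of the station, and every waste edge at the station, carries at most $\Delta$ units.
\end{itemize}
Cells $0\le j<D$ start written, apart from the units on $e_{0,0}$.

\paragraph{Invariants.} We maintain the following two properties.
\begin{enumerate}
\item[(I1)] The line edges of each cell carry at most $W^2$ units.
\item[(I2)] In epoch $s$, only cells $s-6,\dots,s$ have positive levels, and all occupied links are within $O(r)$ cells of $s$.
\end{enumerate}
A \emph{segment} of a trail is a maximal run of edges from one line. Minus edges must be occupied, so the invariants have these consequences.
\begin{enumerate}
\item[(C1)] A segment has fewer than $\ell/2$ edges. Thus no trail crosses a line, and a trail has at most two segments. If heights decrease along a segment, its change of surcharge is between $0.9$ and $1$ times that of its top edge.
\item[(C2)] A trail with a minus line edge has a light end. If a trail has a plus address edge, the end reached through that port is light. Indeed, the only heavy ends in a line are the births of its tap and dock, and neither can follow a minus line edge as one moves away from the station.
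\item[(C3)] The vertices $g_j$ and $g_{j+1}$ lie on opposite sides, so a trail that passes through consecutive cuts does so with opposite signs. It therefore cannot pass two consecutive empty cuts, and it changes the number of units on links by at most $1$. By \eqref{eq:lex} and (I2), a move outside the zone uses no link and changes no $(\lambda_{j,i})_+$. We call such a move \emph{static}.
\end{enumerate}
A static move with a plus first edge needs a minus first edge at the same station, and that edge lies in the same cell. So an empty cell stays empty until it is seeded.

We stop the process as soon as one of the random estimates invoked below fails. These are instances of \eqref{eq:faults} and Fact~\ref{fact:tail}. We also stop at any fault in the zone during epochs $0,\dots,r^2$. All other assertions follow deterministically, by a joint induction on time. Put $\rho=N^2M^{95}$.

\begin{lemma}[Reading]\label{lem:read}
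Suppose the cells $j\ge0$ are written when their reading begins. Then each epoch lasts between $W/(5\rho)$ and $W/\rho$, has $O(W)$ moves in the zone, and satisfies (I2). Each cell $j\ge D$ satisfies (I1) during its seeding and is seeded at the end of it.
\end{lemma}
\begin{lemma}[Writing]\label{lem:write}
A cell that is seeded, or that starts written, satisfies (I1) during its writing and is written when its reading begins. Only $O(W)$ moves of this stage use its first edges.
\end{lemma}
\begin{lemma}[Erasing]\label{lem:erase}
Cell $j$ satisfies (I1) during its reading and erasing, and is empty by epoch $j+R/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Each lemma uses the others only at earlier times. Cell $j$ is empty before the seeding of cell $j+R$ begins, so the induction continues around the ring. The definition of a written cell has no implicit constants, so errors do not accumulate. There are $O(T+D)$ random estimates, each failing with probability at most $8^{-r}$. A fault in the zone during epochs $0,\dots,r^2$ has probability $W^{O(1)}/M$. So with probability $1-o(1)$ all $T+1$ epochs are completed, and each contains a move.
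\end{proof}

\subsection{Proof of Lemma~\ref{lem:read}}
Here the region is the zone. The \emph{gate move} of cell $j$ is
\[\text{death of }g_j,\quad-e_{j,0},\quad+e_{j,1},\quad\text{birth of }u_{j,1}.\]
It has exponent $95$ and is available whenever $\lambda_{j,0}>0$. In epoch $s$, let
\[\Psi=(\text{units on links})+\sum_{j=s-6}^s\sum_{i=1}^310^{4(s+1-j)-i}(\lambda_{j,i})_+.\]
The process is \emph{at rest} if $\Psi=0$. A vertex is \emph{used up} once its load has reached its budget in the current use of its cell. A move is \emph{exceptional} if it is not a fault and has a birth at a dock or at a used up vertex.

An \emph{avalanche} of cell $j$ is a gate move made at rest, together with the zone moves up to the next rest, provided none of these moves is a fault or exceptional. Let $n_j$ count the completed avalanches of cell $j$. Epoch $s$ ends when $n_s$ reaches $W/4$. We show inductively that at the start of epoch $s$,
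\begin{equation}\label{eq:hyp}
\big|n_{s-i}-(\tfrac i2-\tfrac14)W\big|\le(i-1)W^{2/3}\qquad(1\le i\le\min\{6,s\}),
\end{equation}
that $n_j=0$ for $j\ge s$, and that the cells $j<s-6$ have no positive level. Step 5 also shows that some $\lambda_{j,0}$ is positive at all times. Thus every move with a light end, having exponent at most $92$, is a fault.

\paragraph{Step 1: Away from rest.} We claim that an improving move with two heavy ends lowers $\Psi$. It has no death of $g_j$, and by (C2) it adds no token. So it lowers no $\lambda_{j,0}$. By (C2) it does not lower the surcharge on lines, and it adds a unit. By \eqref{eq:lex}, the first quantity it changes is some $(\lambda_{j,i})_+$ with $i\ge1$, or the number of units on links. The claim follows from (C3) and the weights in $\Psi$.

If $\Psi>0$, such a move is available. If $\lambda_{j,i}>0$ with $i\ge1$, remove a unit from $e_{j,i}$ with two deaths. If a link is occupied, move one of its units to the following edge $e_{j+1,0}$. These moves have exponent at least $100$, while moves without two heavy ends have exponent at most $97$.

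So in an excursion from rest, every move after the first either lowers $\Psi$ or is a fault. Each move changes $\Psi$ by $O(1)$. Hence an excursion with $m$ faults has $O(m+1)$ moves. By (C3), each move extends the range of occupied links by at most one cut on each side. This gives the second half of (I2).

\paragraph{Step 2: At rest.} No move with two heavy ends is available at rest. So a move that is not a fault has the death of some $g_j$ at one end, and exponent at least $55$ at the other. The links are empty and the trail has no minus line edge. It therefore ends with the birth of $u_{j,1}$ or of a dock. Thus it is a gate move or exceptional.

\paragraph{Step 3: Avalanches.} After the gate move we have $\lambda_{j,0}\ge0$. Each later move of the avalanche has the largest exponent among the available moves with no birth at a dock or used up vertex. By (C2), it can use an address edge only on the way to the birth of a tap. We drop the index $j$.
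\begin{enumerate}
\item[(a)] Suppose $\lambda_1=1$. The trail starts with the death of $u_1$ and $-e_1$. In decreasing order of exponent, it can continue at $a$ by
\begin{itemize}
\item $+e_0$, minus a correct address edge, plus a first edge, and the birth of a tap;
\item $+e_2$ and the birth of $u_2$;
\item $+e_3$ and the birth of $u_3$;
\item the death of $a$.
\end{itemize}
Every other heavy continuation through $e_0$ raises $(\lambda_0)_+$. The first option that is not used up is taken.

\item[(b)] Suppose $\lambda_2=1$. The trail contains $-e_2$. At $u_2$, the best continuation is the link and the birth of $g_{j+1}$. At $a$, the edge $e_1$ is excluded because $\lambda_1=0$, and $e_0$ because the correct taps are used up. So the best continuation is $+e_3$ and the birth of $u_3$. (By Step 4, $u_3$ is not yet used up.)

\item[(c)] Suppose $\lambda_3=1$. The best move is the death of $a$, $-e_3$, the link, and the birth of $g_{j+1}$, with exponent $106$. At $a$, the edges $e_0,e_1$ are excluded as before. So is $e_2$: either (b) occurred and $\lambda_2=0$, or $u_2$ is used up and its link is empty. Moves that avoid $-e_3$ have exponent at most $101$, as in (d).

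\item[(d)] Suppose only link units remain. The move must lower their number. If the link at $u_i$ is occupied then $\lambda_i=0$, so on that side the trail ends with the death of $u_i$. On the other side it continues with $+e_{j+1,0}$. It then ends with the birth of $a_{j+1}$, since the alternatives have exponent at most $50$.
\end{enumerate}

A move that adds a unit to $e_i$, $i\ge1$, may find $\lambda_i<0$. The unit then stays there, and we call the avalanche \emph{short}. Every avalanche has at most six moves, lowers $\lambda_{j,0}$ by $1$, and on balance lowers no other level. One that is not short does exactly one of the following, in this order of priority:
\begin{itemize}
\item it makes one birth at a correct tap;
\item it makes births at $u_2$ and $u_3$, and adds $2$ to $\lambda_{j+1,0}$;
\item it makes a birth at $u_3$, and adds $1$ to $\lambda_{j+1,0}$;
\item it passes nothing on.
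\end{itemize}

\paragraph{Step 4: Counting.} With at most $r$ faults per epoch, there are $O(r^3)$ faults during the reading of a cell. We next count exceptional moves. The correct docks of a cell have total room $O(r\Delta)$. A birth at a wrong dock that is not a fault removes a wrong token. There are at most $4L\Delta$ of these at first, and by (C2) only faults create more. Only faults free up budget. So each cell accounts for $O(r^8)$ exceptional moves.

By Steps 1 and 2, an epoch has $O(r^{10})$ moves outside avalanches. The reading of a cell therefore overlaps $O(r^{12})=o(\theta)$ such moves.

Every level other than $\lambda_{0,0}$ is $-\theta+O(r\Delta)$ when reading begins. So each cell has $O(\theta)$ short avalanches. The correct taps have total budget $4rw=W/2$. Step 3 now gives
\begin{equation}\label{eq:queue}
\lambda_{j,0}=I(n_{j-1})-n_j+O(\theta),\qquad I(m)=\min\{2(m-W/2)_+,\ m+W/2,\ 3W\},
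\end{equation}
where $I(n_{-1})$ means $3W$.

Cells $j>s$ receive nothing from avalanches, so their levels stay negative. This gives the first half of (I2). A gate move at rest needs $\lambda_{j,0}>0$, so $n_j\le I(n_{j-1})+O(\theta)\le3W+O(\theta)$. Thus the epoch has $O(W)$ zone moves before its $r$th fault, and \eqref{eq:faults} applies. Controlled flows stay below $3W+O(\theta)$, while $h\ge4W$. So the moves used above are feasible.

\paragraph{Step 5: Timing.} Measure time $t$ from the start of the epoch in units of $1/\rho$, and let $t\le0.6W$. Away from rest the total rate is at least $N^2M^{100}/2$, so by Fact~\ref{fact:tail} the time spent there is at most $1$. By the same fact, each $n_j$ grows by the length of time during which $\lambda_{j,0}>0$, up to $O(W^{3/5})$.

For $0.2W\le m\le2.9W$ we have
\[I(m+W/2)-m=\min\{m,\,W,\,3W-m\}\ge0.1W.\]
Also $I(n_{s-6})=3W$ if $s\ge6$. By \eqref{eq:hyp} and \eqref{eq:queue}, $\lambda_{s-i,0}$ stays positive for $1\le i\le\min\{5,s\}$, and $n_{s-i}$ grows by $t+O(W^{3/5})$.

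For $s\ge1$ it follows that $I(n_{s-1})=2(t-W/4)_++O(W^{3/5})$. Hence $n_s=O(W^{3/5})$ at $t=W/4$. After that the input to cell $s$ grows at rate $2$, while $n_s$ grows at rate at most $1$. So $\lambda_{s,0}>0$ from time $W/4+O(W^{3/5})$ on, and the epoch ends at time $W/2+O(W^{3/5})$. In epoch $0$ the level $\lambda_{0,0}$ stays positive, and the epoch ends at time $W/4+O(W^{3/5})$. This proves \eqref{eq:hyp} for $s+1$.

The count $n_{s-6}$ can grow by at most $W/4+o(W)$. So $\lambda_{s-6,0}\le0$ at some time in the epoch. No earlier level is positive, so by \eqref{eq:lex} it never becomes positive again. The same then holds for the other levels of that cell from the next rest on.

\paragraph{Step 6: Seeding.} By Steps 1 and 2, (C1) and (C2), a move that is not a fault can touch a cell being seeded only by the birth of a tap. That part of its trail consists of a plus edge into some $g_j$, a minus address edge, and a plus first edge. If the port were wrong, stopping with the birth of $g_j$ would give the same levels, a lower cost and a larger exponent. So the port is correct. In particular, the lines of cells $0\le j<D$ receive nothing, as there are no early faults.

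All correct taps get used up. So each correct line receives $w+O(r^3)$ units in this way, each of yield $K$. Each of the $O(r^3)$ faults changes a yield by $O(K)$, and changes $O(1)$ station and waste edges. Thus the cell ends up seeded. Its lines never hold more than $8Lh\le W^2$ units. \qed

\subsection{Proof of Lemma~\ref{lem:write}}
The region consists of the moves whose trail has an edge in the cell. They are static, and they do not use the empty lines that leave its station. There are three phases.

\paragraph{Phase 1: Some line edge other than a last edge is occupied.} Let $vv'$ be such an edge, and let $v'v''$ follow it. The \emph{hop} consisting of the death of $v$, $-vv'$, $+v'v''$ and the birth of $v''$ is improving. It has exponent at least $62$. If $vv'$ enters a fork or a join, there is a hop of exponent $63$. If $vv'$ is a first edge, the hop has exponent $67$. If $vv'$ is a doubling edge, we can instead remove a unit from it and add one to the next edge and one to the other edge leaving the fork. This \emph{doubling} has two births and exponent $64$.

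Consider a move that is not a fault. It has no decay and no death of a dock, so it lowers the surcharge. We show that one of the following holds:
\begin{itemize}
\item it is \emph{good}: it preserves all yields and the number of tokens, changes no other edge of the station or its waste, and lowers $\Pi=\sum_e{\rm yield}(e)\,{\rm dist}(e)f_e$, summed over line edges;
\item it lowers the number of tokens in the cell.
\end{itemize}

\emph{Case 1: the trail contains a first edge.} Then it contains a minus first edge, so its exponent is at least $67$. If it contained two first edges, this would force one segment to be a single plus edge ending at a tap, and the surcharge could not fall. So there is only one. Its segment ends with a birth, since otherwise extending it by one edge gives an improving move of larger exponent. The move is good.

\emph{Case 2: the trail contains no first edge, but contains an address edge or a minus last edge.} Some segment has a minus top edge. That edge is not the last edge of its line, since no dock dies. Follow the trail from there.

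If the last edge of this line is minus, we could stop with the birth of its dock. So the move also ends with the birth of a dock. It must continue with a plus address edge, a minus address edge at the same center, and a plus last edge. This move is good.

If the last edge is plus, a minus address edge follows, and we could stop with the death of the center. So the far end is not light. By (C2) the trail has no plus address edge, and the number of tokens falls.

\emph{Case 3: all other trails.} These lie in one line and its waste edges, and their deaths have exponent $30$. Two deaths would be a fault. With two births, both extreme edges are plus. The surcharge can then fall only if the trail uses both edges leaving a fork, with the doubling edge minus. This is a doubling followed by forward shifts on the two branches, and it is good.

Suppose there is one death and one birth. If some minus edge is a doubling edge or enters a fork or join, the exponent must be at least $63$. So the birth is at a special vertex. The trail then runs forward into the fork or join and stops one edge later, which is good. If there is no such minus edge, the trail cannot turn at a join. It cannot contain a doubling edge either, as that would be a plus top edge. So it runs forward, and each minus edge is followed by a plus edge of the same yield. This is good.

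\medskip
Initially $\Pi\le W^5$, and any move raises $\Pi$ by at most $W^7$. There are $O(r^3)$ tokens at first, and only faults add more. So before the $r$th fault there are at most $W^8$ moves, all but $O(r^3)$ of them good. Thus \eqref{eq:faults} applies, and every yield changes by $O(r^4)$. Dock loads stay below $Kw+O(r^4)<2h$, and waste flows stay below $W^{10}$. So the moves used for comparison are feasible. A move that uses a first edge and is not a fault removes a unit from the first edges, so $O(W)$ moves use them.

\paragraph{Phase 2: Only last edges are occupied.} No other line edge can be occupied again, since that would raise the surcharge. An \emph{unloading} consists of the death of a dock, a minus last edge, a plus address edge, and the birth of the center. It is available, because all levels of the cell are at most $-\theta+O(r^3)$. Its exponent is $51$ or $56$.

So a move that is not a fault has no decay, and starts with the death of a dock. It cannot end with the birth of a dock, as the surcharge would not fall. Every other end that it can reach has a smaller exponent than the birth of the center. Hence it is an unloading. There are at most $W^2$ moves in this phase, and \eqref{eq:faults} applies again.

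\paragraph{Phase 3: The line edges are empty.} They stay empty, and every move has a decay. The total rate is at most $W^{O(1)}N^2M^{-42}$. The stage lasts at most $DW/\rho=W/(N^2M^{45})$. So, except with probability $8^{-r}$, there are fewer than $r$ moves. Cells that start written go through this phase only.

\medskip
By Fact~\ref{fact:tail}, the first two phases take time at most $1/(N^2M^{50})$. The stage lasts at least $(D/2)W/(5\rho)\ge1/(N^2M^{45})$, so they finish in time. Each unloading adds one token, and one unit to the waste edge of its dock. All errors are $O(r^4)<\Delta/2$, so the cell is written. Yields stay below $2h$, which gives (I1). \qed

\subsection{Proof of Lemma~\ref{lem:erase}}
Let $\Theta$ be the number of units in cell $j$, not counting those on waste edges of inner line vertices. When reading begins, $\Theta=O(rW)$ and the line edges are empty.

There are $O(r^2W)$ zone moves during reading. After that, by Lemma~\ref{lem:write}, $O(W)$ moves use a first edge leaving station $j$, and all of them occur before epoch $j+D$. Each of these moves raises $\Theta$ by $O(1)$. It also raises the largest value of ${\rm dist}$ on an occupied line edge of the cell by $O(1)$.

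Every other move that touches the cell is static and stays inside it. We claim that it raises neither quantity. If its trail has a segment, then some segment has a minus top edge. The edges counted by $\Theta$ then form an alternating sequence that starts with a minus, so $\Theta$ does not grow. Also, no plus edge can be higher than all occupied edges. If the trail has no segment, it is either a single waste edge or lies entirely among the counted edges, and \eqref{eq:lex} applies. So both quantities stay $O(r^2W)$, which gives (I1).

Removing one unit from an occupied edge is always an available move, of rate at least $1$. Its trail is that edge, since the trails of the cell now lie in a forest. From epoch $j+D$ on, $\Theta$ therefore falls at rate at least $1$ until it is zero. After that, the only moves remove the remaining $W^{O(1)}$ units of waste. By Fact~\ref{fact:tail} all this takes time at most $M$. The epochs from $j+D$ to $j+R/2$ last at least $(R/3)W/(5\rho)\ge M^5$. \qed

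\end{document}
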